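# A Monotone Convergence Proof of Stationarity and Ergodicity for MAGMAR-Copula Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MAGMAR-copula model of Pappert (2024) is a non-linear, copula-based counterpart of the ARMA model. The main theoretical result about it states that the model of order $(1,1)$ is stationary and ergodic when its autoregressive copula contracts on average. The original proof cites a general theorem on iterated random functions, which is usually derived from the pointwise ergodic theorem and the Borel–Cantelli lemma. We give a short, self-contained proof under the same assumptions. It uses neither of these tools, nor any law of large numbers. In their place stand one inequality between expectations, adapted from queueing theory, and the monotone convergence theorem. Uniqueness and a geometric rate of convergence follow from the same inequality.

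*Keywords:* Copula-based time series, Contraction on average, Ergodicity, Stationarity, Stochastic recurrence equation

## 1. Introduction

Copula-based time series models describe serial dependence separately from the marginal distribution. In their basic form they are Markov processes, see Darsow et al. (1992) and Chen and Fan (2006). Non-Markovian versions were proposed by Joe (2014, Sect. 3.14), Bladt and McNeil (2022) and Pappert (2024), and the first of these is studied further by Pappert and Joe (2026). In Pappert's MAGMAR-copula model, an autoregressive (AR) copula recursion is driven by a moving aggregate (MAG) of independent innovations.

The driving sequence is then serially dependent, and the recursion need not preserve the uniform distribution. It is therefore not obvious that a stationary version exists. Pappert (2024, Proposition 5) shows that it exists, and is ergodic, under a contraction-on-average condition. His proof reduces the claim to Theorem 4.40 of Douc et al. (2014), so the work lies in that theorem.

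In this paper we prove Pappert's proposition directly. As in earlier proofs, the task is to show that one positive random series converges. Those proofs determine how fast its terms decay. We only use that its partial sums increase. If they increased to infinity, the contraction condition would force their expected logarithm to decrease at some step, which is impossible. This kind of reasoning is classical for the single-server queue. Our contribution is its application to the logarithm of the series; the proposition and the series are not new.

Sect. 2 reviews the earlier arguments and compares them with ours. Sect. 3 states the model and the results, and Sect. 4 concludes. Two elementary facts are recorded in Appendix A, and the proofs are in Appendix B.

## 2. Stochastic Recurrence Equations

This section discusses earlier work on recursions $X_t=f_t(X_{t-1})$ with random maps $f_t$. None of the results quoted here is used in the proofs.

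### 2.1. Review of the argument by Brandt, Elton and Bougerol

A stationary solution is constructed by starting the recursion at a point $x_0$ ever further in the past (Letac, 1986; Diaconis and Freedman, 1999). Let $K_t$ be a Lipschitz constant of $f_t$, and let $B_t$ bound the distance from $x_0$ to $f_t(x_0)$. The construction succeeds if

$$\sum_{n\ge0}K_tK_{t-1}\cdots K_{t-n+1}\,B_{t-n}<\infty\quad\text{almost surely.}\tag{1}$$

For stationary ergodic maps this approach is due to Brandt (1986) in the affine case, and to Elton (1990) and Bougerol (1993) in general. The usual proof of Eq. 1 has three parts.

- a) The pointwise ergodic theorem shows that the product of the $K$'s decays exponentially. For a $1$-dependent input, the strong law of large numbers can be used instead, at even and odd times separately.
- b) The Borel–Cantelli lemma shows that $B_{t-n}$ grows subexponentially.
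- c) The two rates are combined to compare Eq. 1 with a geometric series.

The recent extension by Figliaggi et al. (2026, Sect. 3.1) follows the same plan. Iosifescu (2003) gives a simple operator-theoretic proof of the theorem of Diaconis and Freedman. It concerns independent maps under moment conditions stronger than logarithmic ones, so it does not cover the present setting.

### 2.2. Review of the scheme by Loynes

Loynes (1962) obtains the stationary waiting time of a queue as the increasing limit of

$$W_{t,0}=0,\qquad W_{t,n+1}=\max(W_{t-1,n}+\xi_t,\,0),$$

where $\{\xi_t\}$ is stationary, ergodic and integrable. Monotonicity and stationarity give

$$0\le \mathbb E(W_{1,n+1}-W_{0,n})=\mathbb E\max(\xi_1,-W_{0,n}).$$

Hence the limit cannot be almost surely infinite when $\mathbb E\xi_1<0$. This form of the argument can be found in Baccelli and Brémaud (2003, Chapter 2). It is closely related to Garsia's (1965) proof of the maximal ergodic inequality, and it is the idea that we borrow.

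### 2.3. Comparison of the arguments with the proposed proof

The maps of a MAGMAR model need not be monotone, so Loynes' scheme does not apply to the time series itself. The partial sums of Eq. 1, however, always increase. Treating their logarithms as in Sect. 2.2 replaces all of a), b) and c) by one inequality, Eq. 5 below. The $K$'s and $B$'s are handled together, and no time average or growth rate has to be found.

The remaining ingredients are shared with the usual proof. They are the Cauchy criterion and the ergodicity of an iid sequence. Since we work directly with the innovations, we also do not need the preliminary result on the ergodicity of the MAG process (Pappert, 2024, Proposition 2).

## 3. MAGMAR-Copulas

We first fix the model and the assumptions, and then state the results.

### 3.1. The model and the assumptions

For a bivariate copula $C$, let $h(u,v)=\partial C(u,v)/\partial v$. As in Pappert (2024), we assume that $h$ exists and has an inverse $h^{-1}$ in its first argument. All maps are understood to be Borel measurable.

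**Definition 1** (MAGMAR$(1,1)$-copula model; Pappert, 2024). Let $\{w_t\}_{t\in\mathbb Z}$ be iid $U(0,1)$. The model with AR-copula $C_\phi$ and MAG-copula $C_\theta$ is given by the updating equation

$$U_t=h_\phi^{-1}(Z_t,U_{t-1}),\qquad Z_t=h_\theta^{-1}(w_t,w_{t-1}),\qquad t\in\mathbb Z.\tag{2}$$

Contraction is measured after a change of scale. Let $(\mathsf X,d)$ be a complete separable metric space, and let $\kappa:\mathsf X\to(0,1)$ be a bijection that is measurable in both directions. Pappert takes $\mathsf X=\mathbb R$. With

$$f_z(x)=\kappa^{-1}\big[h_\phi^{-1}(z,\kappa(x))\big]\qquad\text{and}\qquad X_t=\kappa^{-1}(U_t),$$

Eq. 2 reads $X_t=f_{Z_t}(X_{t-1})$. The following are assumptions A4.37 and A4.38 of Douc et al. (2014), as used in Pappert (2024, Appendix A.5).

**(A1)** There is a function $K:(0,1)\to[0,\infty)$ such that $d(f_z(x),f_z(y))\le K(z)\,d(x,y)$ for all $z,x,y$, with $\mathbb E\log^+K(Z_0)<\infty$ and $-\infty\le\mathbb E\log K(Z_0)<0$.

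**(A2)** There is an $x_0\in\mathsf X$ such that $\mathbb E\log^+d(x_0,f_{Z_0}(x_0))<\infty$.

On this scale, the MAG$(\infty)$ representation of the model is the limit as $n\to\infty$ of the compositions

$$F_{t,n}=f_{Z_t}\circ f_{Z_{t-1}}\circ\dots\circ f_{Z_{t-n+1}},\qquad F_{t,0}=\mathrm{id}.\tag{3}$$

### 3.2. Stationarity

The normal AR-copula with $0<|\phi|<1$ shows how the stationarity claim has to be read. It satisfies (A1) and (A2) with $\kappa=\Phi$, the standard normal distribution function, and the recursion is then linear (Appendix A.2). If $\{X_t\}$ solves it, so does $\{X_t+\phi^t\}$. Thus, just as for ARMA models, the updating equation also has non-stationary solutions. The MAGMAR time series is the solution given by the MAG$(\infty)$ representation. We now state Pappert's Proposition 5 with existence and uniqueness made explicit.

**Proposition 1** (Stationarity and ergodicity). *Assume (A1) and (A2). Then the following holds.*

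- i) *The limit $X_t=\lim_{n\to\infty}F_{t,n}(x_0)$ exists almost surely. The time series $U_t=\kappa(X_t)$ solves Eq. 2 and is strictly stationary and ergodic.*
- ii) *The limit is the same for every starting value $x\in\mathsf X$. Every solution of Eq. 2 whose marginal distribution does not depend on $t$ equals $\{U_t\}$ almost surely.*

*Proof.* See Appendix B.1. ∎

The proof does not use the particular form of $Z_t$, so it applies unchanged to the MAGMAR$(1,q)$ model for every $q$. It also applies to any stationary ergodic input $\{Z_t\}$, on letting that input play the role of $\{w_t\}$.

Although Proposition 1 is proved without rates, the geometric rate supplied by the usual argument can be recovered. It holds both for the truncated MAG$(\infty)$ representation and for a path started at time $0$ from an arbitrary value.

**Proposition 2** (Geometric convergence). *Assume (A1) and (A2), and let $\exp(\mathbb E\log K(Z_0))<\lambda<1$. Then almost surely, for all $t\in\mathbb Z$ and $x\in\mathsf X$,*

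$$d(F_{t,n}(x),X_t)=o(\lambda^n)\qquad\text{and}\qquad d(F_{n,n}(x),X_n)=o(\lambda^n)\qquad\text{as }n\to\infty .$$

*Proof.* See Appendix B.2. ∎

## 4. Conclusion

We have proved stationarity and ergodicity of the MAGMAR$(1,1)$-copula model under exactly the logarithmic moment conditions of Pappert (2024). The main step is that the expected logarithm of an increasing sequence of partial sums cannot decrease. The same step yields uniqueness and geometric convergence, and it covers every MAG order. Conditions (A1) and (A2) must still be checked for the chosen AR-copula. We have not addressed how to verify a contraction for AR orders $p>1$.

## References

Baccelli, F., Brémaud, P., 2003. *Elements of Queueing Theory*, 2nd ed. Springer.

Bladt, M., McNeil, A.J., 2022. Time series with infinite-order partial copula dependence. *Dependence Modeling* 10, 87–107.

Bougerol, P., 1993. Kalman filtering with random coefficients and contractions. *SIAM Journal on Control and Optimization* 31, 942–959.

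Brandt, A., 1986. The stochastic equation $Y_{n+1}=A_nY_n+B_n$ with stationary coefficients. *Advances in Applied Probability* 18, 211–220.

Chen, X., Fan, Y., 2006. Estimation of copula-based semiparametric time series models. *Journal of Econometrics* 130, 307–335.

Darsow, W.F., Nguyen, B., Olsen, E.T., 1992. Copulas and Markov processes. *Illinois Journal of Mathematics* 36, 600–642.

Diaconis, P., Freedman, D., 1999. Iterated random functions. *SIAM Review* 41, 45–76.

Douc, R., Moulines, E., Stoffer, D., 2014. *Nonlinear Time Series: Theory, Methods and Applications with R Examples*. CRC Press.

Elton, J.H., 1990. A multiplicative ergodic theorem for Lipschitz maps. *Stochastic Processes and their Applications* 34, 39–47.

Figliaggi, B., Matias, E., Pereira, T., 2026. Stationary random iterations of Lipschitz maps: a generalized displacement condition for the existence of invariant structures. arXiv:2610.33829.

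Garsia, A.M., 1965. A simple proof of E. Hopf's maximal ergodic theorem. *Journal of Mathematics and Mechanics* 14, 381–382.

Iosifescu, M., 2003. A simple proof of a basic theorem on iterated random functions. *Proceedings of the Romanian Academy, Series A* 4(3).

Joe, H., 2014. *Dependence Modeling with Copulas*. CRC Press.

Letac, G., 1986. A contraction principle for certain Markov chains and its applications. *Contemporary Mathematics* 50, 263–273.

Loynes, R.M., 1962. The stability of a queue with non-independent inter-arrival and service times. *Proceedings of the Cambridge Philosophical Society* 58, 497–520.

Pappert, S., 2024. Moving aggregate modified autoregressive copula-based time series models (MAGMAR-copulas). arXiv:2402.01491.

Pappert, S., Joe, H., 2026. Copula-based time series for non-Gaussian and non-Markovian stationary processes. arXiv:2604.01500.

## Appendix A. Supporting Results

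### A.1. Ergodicity of the innovations

Let $T$ be the shift on sequences, $(Tw)_t=w_{t+1}$. A stationary sequence is *ergodic* if every event $E$ with $T^{-1}E=E$ has probability $0$ or $1$.

We recall the textbook reason why an iid sequence is ergodic. Given an invariant event $E$ and $\varepsilon>0$, choose an event $E'$ that depends on finitely many coordinates and satisfies $\mathbb P(E\triangle E')<\varepsilon$. For large $n$, the events $E'$ and $T^{-n}E'$ are independent, and both are within $\varepsilon$ of $E$. Hence $|\mathbb P(E)-\mathbb P(E)^2|\le4\varepsilon$. As $\varepsilon$ is arbitrary, $\mathbb P(E)\in\{0,1\}$.

### A.2. The normal copula as AR-copula

For any MAG-copula, $Z_0$ is uniform, because

$$\mathbb P(Z_0\le a)=\int_0^1h_\theta(a,v)\,dv=C_\theta(a,1)=a .$$

For the normal AR-copula with $|\phi|<1$, take $\kappa=\Phi$ and $d(x,y)=|x-y|$. Then

$$f_z(x)=\phi x+(1-\phi^2)^{1/2}\,\Phi^{-1}(z).$$

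Condition (A1) holds with $K=|\phi|$. Condition (A2) holds with $x_0=0$, since $\Phi^{-1}(Z_0)$ is standard normal. So Proposition 1 also contains Proposition 4 of Pappert (2024).

## Appendix B. Proofs

### B.1. Proof of Proposition 1: Stationarity and Ergodicity

We regard the variables constructed below as functions of the sequence $w=\{w_t\}$. Raising the index $t$ by one then amounts to composing with the shift $T$, which does not change distributions. Put

$$K_t=K(Z_t),\qquad B_t=1+d(x_0,f_{Z_t}(x_0)),\qquad P_{t,n}=K_tK_{t-1}\cdots K_{t-n+1},$$

with $P_{t,0}=1$. By (A1), $P_{t,n}$ is a Lipschitz constant of $F_{t,n}$. By (A1) and (A2), the non-negative variable $\log(K_t+B_t)$ is integrable.

**Step 1: The series converges.** The partial sums $S_{t,n}=\sum_{j=0}^nP_{t,j}B_{t-j}$ are at least $1$ and increase in $n$ to a limit $S_t\le\infty$. They satisfy $S_{t,0}=B_t$ and

$$S_{t,n+1}=B_t+K_tS_{t-1,n}.\tag{4}$$

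In particular $S_{t,n+1}\le(K_t+B_t)S_{t-1,n}$, so every $\log S_{t,n}$ is integrable, by induction on $n$. Since $S_{1,n+1}\ge S_{1,n}$, and $S_{1,n}$ has the same distribution as $S_{0,n}$,

$$0\;\le\;\mathbb E\log S_{1,n+1}-\mathbb E\log S_{0,n}\;=\;\mathbb E\log\Big(K_1+\frac{B_1}{S_{0,n}}\Big).\tag{5}$$

The last integrand decreases in $n$ and is at most $\log(K_1+B_1)$. If $S_0=\infty$ almost surely, monotone convergence would give $0\le\mathbb E\log K_1$, contradicting (A1). Thus $\mathbb P(S_0<\infty)>0$.

The events $\{S_t<\infty\}$ all have this same probability, and by Eq. 4 they increase with $t$. Their intersection $E$ over $t\in\mathbb Z$ therefore has positive probability. As $E$ is shift-invariant and $w$ is iid, $\mathbb P(E)=1$ (Appendix A.1).

**Step 2: Proof of i).** Because $F_{t,n+1}=F_{t,n}\circ f_{Z_{t-n}}$,

$$d\big(F_{t,n+1}(x_0),F_{t,n}(x_0)\big)\le P_{t,n}B_{t-n}.\tag{6}$$

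On $E$ the right-hand side is summable in $n$. So $F_{t,n}(x_0)$ is a Cauchy sequence and has a limit $X_t$. Off $E$, put $X_t=x_0$. Letting $n\to\infty$ in $F_{t,n+1}(x_0)=f_{Z_t}(F_{t-1,n}(x_0))$ and using the continuity of $f_{Z_t}$ gives $X_t=f_{Z_t}(X_{t-1})$ on $E$. Hence $U_t=\kappa(X_t)$ solves Eq. 2 almost surely.

By construction, $U_0$ is a measurable function of $w$ and $U_t=U_0\circ T^t$. Thus $\{U_t\}$ is strictly stationary. Every shift-invariant event for $\{U_t\}$ is a shift-invariant event for $w$, so $\{U_t\}$ is ergodic.

**Step 3: Proof of ii).** On $E$ we have $P_{t,n}\le P_{t,n}B_{t-n}\to0$, since the terms of a convergent series tend to zero. Hence, for every $x$,

$$d(F_{t,n}(x),F_{t,n}(x_0))\le P_{t,n}\,d(x,x_0)\to0 .$$

Now let $\{\kappa(Y_t)\}$ be a solution of Eq. 2 whose marginal distribution does not depend on $t$. Then $Y_t=F_{t,n}(Y_{t-n})$, and so

$$d(Y_t,F_{t,n}(x_0))\le P_{t,n}\,d(Y_{t-n},x_0).$$

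The first factor tends to zero almost surely. The second is finite, and its distribution does not depend on $n$. The product therefore tends to zero in probability, and $Y_t=X_t$ almost surely. ∎

### B.2. Proof of Proposition 2: Geometric Convergence

Since $\mathbb E\log(K_0/\lambda)<0$, Step 1 applies with $K_t/\lambda$ in place of $K_t$. It gives $\sum_j\lambda^{-j}P_{t,j}B_{t-j}<\infty$ almost surely. By Eq. 6 and $\lambda<1$,

$$\lambda^{-n}d(F_{t,n}(x),X_t)\le\lambda^{-n}P_{t,n}\,d(x,x_0)+\sum_{j\ge n}\lambda^{-j}P_{t,j}B_{t-j}\longrightarrow0 .$$

The inverse shift $T^{-1}$ also preserves distributions and has the same invariant events as $T$. So Step 1 applies as well to the time-reversed coefficients $(K_{-t}/\lambda,\,1)$ in place of $(K_t,B_t)$. At $t=-1$ it gives $\sum_n\lambda^{-n}K_1\cdots K_n<\infty$ almost surely. Since $X_n=F_{n,n}(X_0)$,

$$\lambda^{-n}d(F_{n,n}(x),X_n)\le\lambda^{-n}K_1\cdots K_n\,d(x,X_0)\longrightarrow0 .\qquad∎$$
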